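# On Optimal Regret Bounds in Bayesian Optimization with Local Exploration Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian process upper confidence bound algorithm (GP-UCB) in the frequentist setting with sub-Gaussian noise. For Matérn and squared exponential (SE) kernels, we prove a bound on the prediction error of the posterior mean that holds under every adaptive sampling rule and whose sum along the samples has optimal order. Its exploration parameter depends on the location and on the data. With this parameter, GP-UCB has cumulative regret $O\big(T^{\frac{\nu+d}{2\nu+d}}\log^{\frac{\nu}{2\nu+d}}(e/\delta)\big)$ for every Matérn kernel and $O\big(\sqrt{T\gamma_T\log(\gamma_T/\delta)}\big)$ for the SE kernel. These bounds hold with probability $1-\delta$ for all horizons at once, even if an adversary changes the feasible set in every round. The Matérn bound matches the known lower bound in both $T$ and $\delta$. For the SE kernel with changing feasible sets, we prove a lower bound of the same order in $T$.

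## 1. Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) model to decide where to sample an expensive, noisily observed function. The underlying problem is
$$\underset{x\in C}{\text{maximize}}\ f(x),\qquad C\subseteq[0,1]^d .$$
In the frequentist setting, $f$ has bounded norm in the reproducing kernel Hilbert space (RKHS) of the GP kernel. Bounds on the cumulative regret $R_T$ are usually expressed through the maximum information gain $\gamma_T$.

The analysis of GP-UCB begins with [1]. In [2], its regret bound was sharpened to $O(\gamma_T\sqrt T)$. In [3], a growing regularization parameter gave $\tilde O(T^{\frac{\nu+2d}{2\nu+2d}})$ for Matérn kernels of smoothness $\nu$. The Matérn lower bound is $\Omega(T^{\frac{\nu+d}{2\nu+d}})$ [4], and its dependence on the failure probability was found in [5].

Other algorithms come closer to the lower bound, by elimination [6, 7] or by partitioning the domain [8, 9]. In [10], the minimax expected regret was determined up to constants for Matérn kernels with $\nu<2$. A gap of $\sqrt{\log T}$ was left for $\nu\ge2$ and for the SE kernel.

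Wang, Wang, Petra and Chiang [11, Theorem 4.4] state that GP-UCB has regret $O(\sqrt{T\gamma_T\log T})$ under Gaussian noise. They derive this from a prediction error bound
$$|f(x)-\mu_{t-1}(x)|\le\beta_t^{1/2}\sigma_{t-1}(x)\tag{1.1}$$
with $\beta_t=O(\log t)$, of the kind requested in [12]. The proof of their Theorem 3.3, however, treats the weights of the posterior mean as independent of the noise. This is not so under adaptive sampling. Building on [13], it was shown in [14] that for some kernels and adaptive designs, (1.1) needs $\beta_t$ of order $\gamma_t$, even at a single point and with Gaussian noise. We therefore regard the rates of [11] as claims and do not use them.

For Matérn kernels, [15] shows under a uniform confidence assumption that polynomially growing parameters make GP-UCB suboptimal. Whether localized or data-dependent tuning can give the minimax rate up to logarithms is listed as open in [16].

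We let $\beta_t$ in (1.1) depend on $x$ and on the data. It may be large at some points, since only the sum of the error bounds along the samples enters the regret. Our contributions are the following.

First, we construct such a parameter for SE and Matérn kernels, valid under every adaptive sampling rule (Theorem 3.8).

Second, we show that GP-UCB with this parameter improves on both GP-UCB rates claimed in [11], under weaker assumptions (Theorem 4.1). For every Matérn kernel, the bound has no logarithmic factor in $T$, has the optimal dependence on $\delta$, and holds for all $T$ simultaneously. It also allows feasible sets chosen by an adaptive adversary. The elimination analyses do not cover this case, and in linear bandits such an adversary can raise the minimax regret by a power of the dimension [17].

Third, we show that the SE rate is optimal for changing feasible sets, including its iterated logarithms (Theorem 4.3).

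Table 1 compares the rates. We write
$$G_T=\frac{\log^{d+1}T}{(\log\log T)^d},$$
which is the order of $\gamma_T$ for the SE kernel [18].

| | Feasible set | Matérn | SE |
|---|---|---|---|
| GP-UCB [2] | changing | $T^{\frac{\nu+3d/2}{2\nu+d}}$ | $G_T\sqrt T$ |
| GP-UCB, claimed in [11] | fixed | $T^{\frac{\nu+d}{2\nu+d}}\log^{\frac{4\nu+d}{4\nu+2d}}T$ | $\sqrt{T\log^{d+2}T}$ |
| Other algorithms [10] | fixed | $T^{\frac{\nu+d}{2\nu+d}}$, times $\sqrt{\log T}$ if $\nu\ge2$ | $\sqrt{TG_T}$ |
| **Theorem 4.1** | changing | $T^{\frac{\nu+d}{2\nu+d}}$ | $\sqrt{TG_T\log\log T}$ |
| **Proposition 4.4** | fixed | – | $\sqrt{TG_T\log\log T/\log T}$ |
| Lower bound | changing | $T^{\frac{\nu+d}{2\nu+d}}$ [4, 5] | $\sqrt{TG_T\log\log T}$ (**Theorem 4.3**) |

*Table 1. Orders of the cumulative regret at a fixed confidence level. The bounds of [10] are in expectation. Upper bounds for changing sets also apply to a fixed set.*

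Section 2 fixes the setting. Section 3 proves the prediction error bound, and Section 4 proves the regret bounds. Section 5 concludes, and the appendix contains the proofs of standard auxiliary facts.

## 2. Background

The letter $c$ denotes positive constants that may change from line to line. They depend only on the kernel and on $d,B,\sigma,\sigma_\epsilon$ below. We fix $\delta\in(0,1)$ and put $\Lambda=\log(e/\delta)$.

### 2.1. Gaussian process

The kernel $k$ is either the SE kernel $\exp(-\|x-x'\|^2/2l^2)$ or a Matérn kernel of smoothness $\nu>0$ with $k(x,x)=1$. Its RKHS on $\mathbb R^d$ is $\mathcal H_k$. In the Matérn case, the norm $\|\cdot\|_k$ is equivalent to that of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$.

We observe $y_t=f(x_t)+\epsilon_t$. For a fixed $\sigma>0$, the posterior mean and variance are
$$\mu_t(x)=k_t(x)^\top(K_t+\sigma^2I)^{-1}y_{1:t},\qquad \sigma_t^2(x)=1-k_t(x)^\top(K_t+\sigma^2I)^{-1}k_t(x)>0,$$
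where $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $k_t(x)=[k(x_i,x)]_{i\le t}$. The information gain $\gamma_T$ is the maximum of $\frac12\log\det(I+\sigma^{-2}K_T)$ over $x_1,\dots,x_T\in[0,1]^d$.

Let $\mathcal P_m$ be the polynomials of total degree at most $m$. We write $|p|_1$ and $|p|_2$ for the $\ell_1$ and $\ell_2$ norms of the coefficients of $p$, so that $|pq|_2\le|p|_1|q|_2$. Let $\mathcal D_i$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-i}$. In the Matérn case, put $r=\lfloor\nu+d/2\rfloor+1$ and
$$E_Q(g)=\min_{p\in\mathcal P_r}\sup_Q|g-p| .$$

**Lemma 2.1.** *Let $\|g\|_k\le1$ and $T\ge16$.*

*(a) For the SE kernel, the Taylor polynomial $p\in\mathcal P_m$ of $g$ at $0$ satisfies $|p|_1\le c$ and $\sup_{[0,1]^d}|g-p|\le c^{m+1}/\sqrt{m!}$.*

*(b) For a Matérn kernel, there is a constant $c_0\ge1$ with $\sum_{i\ge0}4^{i\nu}\sum_{Q\in\mathcal D_i}E_Q(g)^2\le c_0^2$.*

*(c) We have $\gamma_T\le cG_T$ for the SE kernel and $\gamma_T\le cT^{\frac d{2\nu+d}}$ for Matérn kernels.*

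### 2.2. Upper confidence bound

Section 3 constructs functions $L_t\le U_t$ from the first $t-1$ observations. They define the local exploration parameter
$$\beta_t^{1/2}(x)=\frac{\max\{U_t(x)-\mu_{t-1}(x),\ \mu_{t-1}(x)-L_t(x)\}}{\sigma_{t-1}(x)}.\tag{2.1}$$

**Algorithm 1 (GP-UCB with a local exploration parameter).** The inputs are $k,B,\sigma,\sigma_\epsilon,\delta$. For $t=1,2,\dots$:

1. Receive a nonempty compact feasible set $C_t\subseteq[0,1]^d$.
2. Choose $x_t\in C_t$ that maximizes $\mu_{t-1}(x)+\beta_t^{1/2}(x)\sigma_{t-1}(x)$ over $C_t$ to within $t^{-2}$.
3. Observe $y_t$, update the posterior, and compute $L_{t+1}$ and $U_{t+1}$.

### 2.3. Cumulative regret

We set $r_t=\max_{x\in C_t}f(x)-f(x_t)$ and $R_T=\sum_{t\le T}r_t$. The set $C_t$ may depend on $f$, on the entire past, and on external randomness. The setting of [11] is the case $C_t=C$. Our target rate is
$$\Phi_T=\begin{cases}T^{\frac{\nu+d}{2\nu+d}}\Lambda^{\frac{\nu}{2\nu+d}}&\text{for Matérn kernels},\\[2pt] \sqrt{TG_T(\Lambda+\log\log T)}&\text{for the SE kernel},\end{cases}$$
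for $T\ge T_*:=\max\{16,\Lambda\}$.

### 2.4. Basic assumptions

**Assumption 2.2.** The objective lies in $\mathcal B=\{g\in\mathcal H_k:\|g\|_k\le B\}$.

**Assumption 2.3.** Conditionally on everything up to and including the choice of $x_t$, we have $\mathbb E e^{\theta\epsilon_t}\le e^{\theta^2\sigma_\epsilon^2/2}$ for all $\theta\in\mathbb R$, where $\sigma_\epsilon>0$.

Both assumptions hold throughout. Unlike [11], we do not require Gaussian noise, a Lipschitz objective or a convex feasible set.

Ville's inequality has the following consequence. Let $\theta>0$, and let each $\xi_t$ be determined before $\epsilon_t$ is drawn. With probability at least $1-\delta'$,
$$\sum_{t\le T}\xi_t\epsilon_t\le\frac{\theta\sigma_\epsilon^2}2\sum_{t\le T}\xi_t^2+\frac{\log(1/\delta')}\theta\qquad\text{for all }T.\tag{2.2}$$

## 3. Prediction error bound under adaptive sampling

In this section the samples $x_t\in[0,1]^d$ come from an arbitrary adaptive rule. Write $W_t=U_t-L_t$. We construct the band so that, with probability at least $1-\delta/2$,
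$$L_t\le f\le U_t\ \text{ on }[0,1]^d\text{ for all }t,\qquad \sum_{t\le T}W_t(x_t)\le c\,\Phi_T\ \text{ for all }T\ge T_*.\tag{3.1}$$

Each sample is assigned to a group before its value is observed, so the noise in a group is a scalar martingale. The main task is to show that few groups are needed. The use of accuracy levels follows [19, 6], and counting the samples at which a confidence set is wide follows [20].

### 3.1. A packing bound for polynomials

The next lemma is a sequential packing bound for a version of the Dubiner distance [21]. Its proof borrows three devices: the comparison of Christoffel functions of degrees $m$ and $2m$ [22], the submultiplicativity of minimal monic polynomials [23], and taking powers to shrink correlations [24].

**Lemma 3.1.** *Let $m\ge1$, $M\ge2$, $\zeta\in(0,1]$ and $a_1,\dots,a_n\in[0,1]^d$. Suppose that for every $j<i$ some $p\in\mathcal P_m$ satisfies*
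$$|p|_1\le M,\qquad |p|\le1\text{ on }\{a_1,\dots,a_i\},\qquad |p(a_i)-p(a_j)|\ge\zeta .$$
*Then $n\le c\,m^d\log(mM)$. If each $p$ can be chosen with $|p|\le1$ on all $n$ points, then $n\le c\,m^d$. Here $c$ depends only on $d$ and $\zeta$.*

*Proof.* Put $D=\dim\mathcal P_{2m}$, $\theta=2^{-d-3}$ and $\kappa=1-\theta\zeta^2/4$. Fix an integer $b\ge2$ with $2b^{d+1}\kappa^{b-1}<\theta\log(4/3)$, and put $\tau=\kappa^{b-1}$.

*Step 1: determinants.* For positive weights $\omega=(\omega_1,\dots,\omega_n)$ and a degree $s$, define
$$\|q\|_{\omega,i}^2=|q|_2^2+\sum_{j\le i}\omega_jq(a_j)^2,\qquad \ell_{s,i}(\omega)=\max_{0\ne q\in\mathcal P_s}\frac{\omega_iq(a_i)^2}{\|q\|_{\omega,i-1}^2}.$$
Order the monomials graded lexicographically. Let $e_\alpha(\omega)\ge1$ be the minimum of $\|q\|^2_{\omega,n}$ over monic $q$ with leading monomial $x^\alpha$. Let $\Gamma_s(\omega)$ be the log-determinant of the Gram matrix of the monomials in $\mathcal P_s$ under $\|\cdot\|_{\omega,n}$. Rank-one updates and Gram–Schmidt give, respectively,
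$$\Gamma_s(\omega)=\sum_{i\le n}\log(1+\ell_{s,i}(\omega))=\sum_{|\alpha|\le s}\log e_\alpha(\omega).$$

Multiplication by a monomial does not increase $\|\cdot\|_{\omega,n}$. Hence $e_\alpha$ is nonincreasing in each coordinate of $\alpha$. Put $\omega'_j=(D\omega_j/\tau)^b$. For $q\in\mathcal P_{2m}$ we have $|q^b|_2^2\le|q|_1^{2b}\le D^b|q|_2^{2b}$. It follows that $e_{b\alpha}(\omega')\le(De_\alpha(\omega)/\tau)^b$ for $|\alpha|\le2m$. Grouping the multi-indices by $\lfloor\alpha/2\rfloor$ and by $\lfloor\alpha/b\rfloor$ now yields
$$\Gamma_{2m}(\omega)\le2^d\,\Gamma_m(\omega),\qquad \Gamma_{2bm}(\omega')\le b^{d+1}\big(\Gamma_{2m}(\omega)+D\log(D/\tau)\big).\tag{3.2}$$

*Step 2: the weights.* Choose $\omega_1,\omega_2,\dots$ in turn so that $\ell_{2m,i}(\omega)=\tau$ for all $i$. Then $n\tau/2\le\Gamma_{2m}(\omega)\le n\tau$. Suppose, for a contradiction, that
$$n\tau\ge2^{d+2}D\log(DM^2/\tau).\tag{3.3}$$
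By (3.2) and (3.3),
$$\sum_i\ell_{m,i}(\omega/M^2)\ge\Gamma_m(\omega/M^2)\ge\Gamma_m(\omega)-D\log M^2\ge2\theta n\tau .$$
Every term on the left is at most $\tau$. Thus at least $\theta n$ indices have $\ell_{m,i}(\omega/M^2)\ge\theta\tau$. Fix such an $i$. There is $q\in\mathcal P_m$ with
$$M^2|q|_2^2+\sum_{j<i}\omega_jq(a_j)^2=1,\qquad \omega_iq(a_i)^2\ge\theta\tau .$$

*Step 3: correlations.* In the Hilbert space $(\mathcal P_{2m},\|\cdot\|_{\omega,i-1})$, let $\psi_j$ represent the functional $g\mapsto(\omega_j/\tau)^{1/2}g(a_j)$. Then $\|\psi_i\|=1$. Also $\|\psi_j\|\le1$ for $j<i$, because $\|\cdot\|_{\omega,i-1}\ge\|\cdot\|_{\omega,j-1}$.

For $j<i$, take $p$ from the hypothesis and put $g=(p-p(a_j))q/2$. Then
$$\|g\|\le1,\qquad\langle g,\psi_j\rangle=0,\qquad\langle g,\psi_i\rangle^2\ge\theta\zeta^2/4 .$$
Bessel's inequality gives $\langle\psi_i,\psi_j\rangle^2\le\kappa$. Moreover, $\sum_{j<i}\langle\psi_i,\psi_j\rangle^2=\tau^{-1}\sum_{j<i}\omega_j\psi_i(a_j)^2\le1/\tau$. Therefore
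$$\sum_{j<i}\langle\psi_i,\psi_j\rangle^{2b}\le\kappa^{b-1}/\tau=1.\tag{3.4}$$

The polynomial $\psi_i^b\in\mathcal P_{2bm}$ satisfies $|\psi_i^b|_2^2\le D^b$ and $\omega'_j\psi_i(a_j)^{2b}=D^b\langle\psi_i,\psi_j\rangle^{2b}$ for $j\le i$. Using it in the definition of $\ell_{2bm,i}(\omega')$ gives $\ell_{2bm,i}(\omega')\ge1/3$. This would remain true if the sum in (3.4) were only bounded by $2$. By (3.2) and (3.3),
$$\theta n\log(4/3)\le\Gamma_{2bm}(\omega')\le2b^{d+1}\tau n,$$
which contradicts the choice of $b$. So (3.3) is false, and the first claim follows.

*Step 4: the second claim.* Suppose $n\ge D/\tau$. We repeat the argument on an arbitrarily long sequence drawn from the $n$ points with repetitions. At step $i$, let $V(a)$ be the total weight already placed on $a$, and let $H(a)=\max_{0\ne q\in\mathcal P_{2m}}q(a)^2/\|q\|^2_{\omega,i-1}$. Taking a trace gives $\sum_aV(a)H(a)\le D$. We may thus choose a point with $V(a)H(a)\le\tau$ as the $i$th term. Its new weight is $\omega_i=\tau/H(a)\ge V(a)$.

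Earlier copies of this point contribute $\sum(\omega_j/\omega_i)^b\le1$ to the sum in (3.4). The other points contribute at most $1$, as before. We obtain the same contradiction once the sequence is long enough. ∎

### 3.2. Refining a confidence set

For a set $\mathcal F$ of functions, define the width and the distance
$$w(\mathcal F,x)=\sup_{u\in\mathcal F-\mathcal F}|u(x)|,\qquad \rho(\mathcal F,x,x')=\sup_{u\in\mathcal F-\mathcal F}|u(x)-u(x')| .$$
Both are $0$ if $\mathcal F$ is empty.

A *node* $v$ has an accuracy $\eta$, a failure probability $\delta_v$, and an input set of functions that shrinks over time. Its own set $\mathcal F_t$ consists of the functions in its input after round $t$ that pass all the tests it has created so far.

A sample $x_t$ may be *offered* to the node before $y_t$ is seen. The node *accepts* it if $w(\mathcal F_{t-1},x_t)>\eta$. Accepted samples form groups, and the first member of a group is its *anchor*. An accepted $x_t$ joins the first group whose anchor $a$ satisfies $\rho(\mathcal F_{t-1},x_t,a)\le\eta/4$. If there is none, it starts a new group. When the $i$th group $S$ reaches
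$$n_i=\lceil32\sigma_\epsilon^2\eta^{-2}\log(4i^2/\delta_v)\rceil$$
members, the node creates the test
$$\Big|\frac1{n_i}\sum_{t\in S}(g(x_t)-y_t)\Big|\le\frac\eta4 .$$

**Lemma 3.2.** *(a) With probability at least $1-\delta_v$, the objective passes every test of the node.*

*(b) Let $A\ge1$, $m\ge1$ and $M\ge2$. Suppose all offered samples lie in a cube $Q$ and have width at most $A\eta$ when offered. Suppose that, from the first offer on, every $u\in\mathcal F_{t-1}-\mathcal F_{t-1}$ is within $\eta/16$ on $Q$ of some $p\in\mathcal P_m$ with $|p|_1\le M\eta$, in the coordinates that rescale $Q$ to the unit cube. Then there are at most $N=c(d,A)\,m^d\log(mM)$ groups, and the number of accepted samples is at most*
$$N\lceil32\sigma_\epsilon^2\eta^{-2}\log(4N^2/\delta_v)\rceil .$$

*Proof.* (a) Apply (2.2) with $\xi_t=\pm1\{x_t\text{ joins group }i\}$, $\theta=\eta/(4\sigma_\epsilon^2)$ and $\delta'=\delta_v/(4i^2)$. Then take a union bound over $i$ and the two signs.

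(b) Suppose that a group with anchor $a$ has created its test before round $t$, and let $u\in\mathcal F_{t-1}-\mathcal F_{t-1}$. The average of $u$ over the group is at most $\eta/2$ in absolute value. Since the sets shrink, $u$ differs from $u(a)$ by at most $\eta/4$ at each member. Hence $|u(a)|\le3\eta/4$. A point within distance $\eta/4$ of $a$ therefore has width at most $\eta$ and is not accepted. So group $i$ never exceeds $n_i$ members.

Let $a_1,a_2,\dots$ be the anchors and let $j<i$. In the round $t$ in which $a_i$ is created, some $u\in\mathcal F_{t-1}-\mathcal F_{t-1}$ has $|u(a_i)-u(a_j)|>\eta/4$. This $u$ is bounded by $A\eta$ on $a_1,\dots,a_i$. Its approximating polynomial, divided by $2A\eta$, satisfies the hypothesis of Lemma 3.1 with $\zeta=1/(16A)$. ∎

### 3.3. The band for the SE kernel

We use nodes $j=1,2,\dots$ with accuracies $\eta_j=2B2^{-j}$ and failure probabilities $\delta/(4j^2)$. The input of node $1$ is $\mathcal B$, and the input of node $j+1$ is the set of node $j$.

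In round $t$, a point $x$ *stops* at the first node $j\le t$ where its width exceeds $\eta_j$, or at node $t$ if there is none. Let $L_t(x)$ and $U_t(x)$ be the infimum and supremum of $g(x)$ over the set of that node, or $0$ if the set is empty. The sample $x_t$ is offered to the node where it stops.

**Lemma 3.3.** *This band satisfies (3.1) with probability at least $1-\delta/2$.*

*Proof.* By Lemma 3.2(a), with this probability $f$ belongs to every set at all times. This gives $L_t\le f\le U_t$.

A sample offered to node $j$ has width at most $2\eta_j$. By Lemma 2.1(a), Lemma 3.2(b) applies with $A=2$, $m\le cj/\log(j+1)$ and $M=c2^j$. Put $\Lambda_T=\Lambda+\log\log T$. A node $j\le\log_2T$ then has at most $cG_T$ groups and accepts at most $c4^jG_T\Lambda_T$ samples.

Let $J$ be the largest integer with $4^J\le\max\{1,T/(G_T\Lambda_T)\}$. A sample accepted by a node $j>J$ has $W_t(x_t)\le\eta_J$. A sample that is not accepted has $W_t(x_t)\le\eta_t$. Hence
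$$\sum_{t\le T}W_t(x_t)\le c\sum_{j=1}^J2^jG_T\Lambda_T+T\eta_J+2B\le c\,\Phi_T.\qquad∎$$

### 3.4. The band for Matérn kernels

A union bound over all small cubes would cost a power of $\log T$. We avoid it because a Sobolev function is far from a polynomial on only a few cubes, as in adaptive approximation [25]. We keep a polynomial model on every cube, and we need only a few of the models to be correct. Incorrect models are retired by a test similar to those used in bandit model selection [26].

Time is divided into epochs $J=0,1,\dots$ of lengths $T_J=\lceil\Lambda2^{J(2\nu+d)}\rceil$. Each epoch has its own nodes. Put $\eta_j=32c_0B2^{-j\nu}$.

*Nodes.* The nodes of epoch $J$ are the pairs $v=(Q,j)$ with $Q\in\mathcal D_i$ and $0\le i\le j\le J$. In this subsection, $i$ always denotes the generation of $Q$, and $h=J-i+1$. The node has accuracy $\eta_j$ and failure probability
$$\delta_v=2^{-d-4}\,4^{-(\nu+1)h}\,\delta .$$
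The root $([0,1]^d,0)$ has input $\mathcal B$. If $j>i$, the parent of $(Q,j)$ is $(Q,j-1)$. If $j=i\ge1$, it is $(Q',j-1)$, where $Q'\in\mathcal D_{i-1}$ contains $Q$. The input of $(Q,j)$ consists of the functions $g$ in its parent's set with
$$E_Q(g)\le\eta_j/32.\tag{3.5}$$
By Lemma 2.1(b), every $g\in\mathcal B$ satisfies (3.5) when $j=i$.

*Routing.* Every point *reaches* the root. Suppose $x$ reaches $(Q,j)$. If $j=J$, or if the width of $x$ there exceeds $\eta_j$, then $x$ *stops* at this node. Otherwise it reaches every child whose cube contains it. The sample $x_t$ is offered to every node that it reaches.

*Band.* A node $v$ is *eligible* for $x$ if $x$ stops at $v$, the set of $v$ is nonempty, and $v$ is not retired. Let $\underline g_v(x)$ and $\overline g_v(x)$ be the infimum and supremum of $g(x)$ over its current set. Define
$$U_t(x)=\max_{v\text{ eligible}}\overline g_v(x),\qquad L_t(x)=\min_{v\text{ eligible}}\underline g_v(x).$$
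Both are $0$ if no node is eligible.

*Retirement.* Each node has an upper and a lower account, initially zero. Let $v_t^+$ and $v_t^-$ be the nodes attaining $U_t(x_t)$ and $L_t(x_t)$, with ties broken in a fixed order. Using the sets from the start of round $t$, we add
$$\underline g_{v_t^+}(x_t)-y_t-\eta_J\qquad\text{and}\qquad y_t-\overline g_{v_t^-}(x_t)-\eta_J\tag{3.6}$$
to the upper account of $v_t^+$ and the lower account of $v_t^-$, respectively. A node is *retired* once either account exceeds $b_v=\sigma_\epsilon^2\log(1/\delta_v)/(2\eta_J)$. A retired node continues to accept and route samples.

**Lemma 3.4.** *With probability at least $1-\delta/6$, in every round of every epoch, each $x$ has an eligible node whose set contains $f$.*

*Proof.* In epoch $J$, call a cube *rough* if $E_Q(f)>\eta_J/32$. No cube of $\mathcal D_J$ is rough. Call a cube *essential* if it is $[0,1]^d$ or a dyadic child of a rough cube. These notions are not random.

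Put $\pi_{-1}=1$ and $\pi_i=(c_0B)^{-2}4^{i\nu}\sum_{Q\in\mathcal D_i}E_Q(f)^2$. By Lemma 2.1(b), $\sum_{i\ge-1}\pi_i\le2$. By Markov's inequality, $\mathcal D_i$ contains at most $2^d\pi_{i-1}4^{\nu h}$ essential cubes. Each of them carries $h$ nodes.

For each node $v$ with an essential cube, we require three events. The first is that $f$ passes its tests. The other two are that the partial sums of
$$1\{v_t^+=v\}(-\epsilon_t-\eta_J)\qquad\text{and}\qquad1\{v_t^-=v\}(\epsilon_t-\eta_J)$$
never exceed $b_v$. Each event fails with probability at most $\delta_v$, by Lemma 3.2(a) and by (2.2) with $\theta=2\eta_J/\sigma_\epsilon^2$. Summed over all epochs, the failure probability is at most
$$3\sum_{i\ge0}\sum_{h\ge1}2^d\pi_{i-1}4^{\nu h}\,h\,2^{-d-4}4^{-(\nu+1)h}\delta\le\frac{3\delta}{16}\cdot2\cdot\frac49=\frac\delta6 .$$

Assume that all these events hold. Given $x$, let $Q$ be the largest dyadic cube containing $x$ that is not rough. Every node on the path from the root to $(Q,J)$ has an essential cube containing $x$, and $f$ satisfies (3.5) at each of them. By induction along the path, their sets always contain $f$. The amounts (3.6) charged to them are then at most $-\epsilon_t-\eta_J$ and $\epsilon_t-\eta_J$, so none is retired. The point $x$ stops at one of these nodes. ∎

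**Lemma 3.5.** *Let $n_v$ be the number of samples accepted by the node $v=(Q,j)$ of epoch $J$. Then $\sum_vn_v\eta_j\le c\Lambda2^{J(\nu+d)}$.*

*Proof.* We begin with a fact about polynomials. There is a constant $c_1$ such that the following holds for every $s\ge1$.

($*$) Divide a cube $R$ into $2^{sd}$ equal subcubes. If $p\in\mathcal P_r$ has $|p|\le1$ somewhere in each of at least $c_12^{-s/r}2^{sd}$ of them, then $\sup_R|p|\le2^s$.

Indeed, suppose $S=\sup_R|p|>2^s$, and let $E$ be the union of those subcubes. By equivalence of norms on $\mathcal P_r$, the oscillation of $p$ on a subcube is at most $c2^{-s}S$. Thus $\sup_E|p|\le(1+c)2^{-s}S$. The Remez inequality of [27] states that $\sup_R|p|\le(4d|R|/|E|)^r\sup_E|p|$. It gives $1\le(1+c)(4d/c_1)^r$, which is false for large $c_1$.

Say that $Q\in\mathcal D_i$ is *visited* when a sample reaches $(Q,i)$. Let $t_Q$ be the first such round. For $1\le s\le i$, let $Q^s\in\mathcal D_{i-s}$ be the ancestor of $Q$. Let $s(Q)$ be the least such $s$ for which at least $c_12^{-s/r}2^{sd}$ cubes of $\mathcal D_i$ inside $Q^s$ have been visited by round $t_Q$, inclusive. If there is none, put $s(Q)=i+1$.

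Within a cube of $\mathcal D_{i-s}$, only the first $c_12^{-s/r}2^{sd}$ visited subcubes can have $s(Q)>s$. So at most $c_12^{-s/r}2^{id}$ visited cubes of $\mathcal D_i$ have $s(Q)>s$, and
$$\sum_{Q\in\mathcal D_i\text{ visited}}s(Q)^2\le c\,2^{id}.\tag{3.7}$$

Let $u$ be a difference of two functions in the set of $(Q,j)$ at the start of a round $t\ge t_Q$. Suppose first that $s=s(Q)\le i$. Both functions lie in the set of $(Q^s,i-s)$. The samples that made the visits counted above passed through that node, so $|u|\le\eta_{i-s}$ at each of them. By (3.5), $u$ is within $\eta_{i-s}/16$ of a polynomial in $\mathcal P_r$ on $Q^s$. Applying ($*$) to this polynomial divided by $2\eta_{i-s}$ gives
$$\sup_Q|u|\le2^{s+2}\eta_{i-s}=4\cdot2^{(1+\nu)s}\eta_i .$$
If $s=i+1$, the final bound also holds, since $|u|\le2B\le\eta_0$.

On $Q$, the function $u$ is within $\eta_j/16$ of a polynomial in $\mathcal P_r$. Samples offered to $(Q,j)$ have width at most $2^\nu\eta_j$. Hence Lemma 3.2(b) applies with $A=2^\nu$, $m=r$ and $\log M\le c(s(Q)+j-i)$. The node has at most $c\,s(Q)h$ groups, and
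$$n_v\le c\Lambda\,s(Q)^2h^2\eta_j^{-2}.$$
Summing over $j$, and then over $Q$ by (3.7), we get
$$\sum_vn_v\eta_j\le\frac{c\Lambda}{\eta_J}\sum_{i=0}^J2^{id}(J-i+1)^2\le c\Lambda2^{J(\nu+d)}.\qquad∎$$

**Lemma 3.6.** *This band satisfies (3.1) with probability at least $1-\delta/2$.*

*Proof.* With probability at least $1-\delta/8$, we have $|\epsilon_t|\le\sigma_\epsilon\sqrt{2\log(32t^2/\delta)}$ for all $t$. We work on this event and on the event of Lemma 3.4. The latter gives $L_t\le f\le U_t$.

In epoch $J$, the quantity $W_t(x_t)$ is exactly the sum of $2\eta_J$, the widths of $x_t$ at $v_t^+$ and at $v_t^-$, and the two amounts (3.6). At a node $(Q,j)$ where $x_t$ stops, either its width is at most $\eta_J$, or it is accepted and its width is at most $2^\nu\eta_j$. By Lemma 3.5, the first three terms therefore sum over the epoch to at most
$$cT_J\eta_J+c\Lambda2^{J(\nu+d)}\le c\Lambda2^{J(\nu+d)}.$$

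An account is at most $b_v$ before its latest charge. A charge is at most $2B+|\epsilon_t|\le c(\Lambda+J)\le c\Lambda/\eta_J$. So each account is always at most $c\Lambda h/\eta_J$. The total of all accounts is then always at most
$$c\Lambda\eta_J^{-1}\sum_{i\le J}2^{id}h^2\le c\Lambda2^{J(\nu+d)}.$$

Thus any initial segment of epoch $J$ contributes at most $c\Lambda2^{J(\nu+d)}$ to $\sum_tW_t(x_t)$. If $T\ge\Lambda$ lies in epoch $J$, then $2^J\le2(T/\Lambda)^{1/(2\nu+d)}$. Summing over the epochs up to $J$ gives $c\,\Phi_T$. ∎

### 3.5. Pointwise prediction error

It remains to pass from the band to the posterior mean. The next lemma is a standard online regression bound, proved in the appendix.

**Lemma 3.7.** *With probability at least $1-\delta/2$, for all $T$,*
$$\sum_{t\le T}(f(x_t)-\mu_{t-1}(x_t))^2\le c(\gamma_T+\Lambda).$$

**Theorem 3.8.** *Let $k$ be an SE or Matérn kernel, and define $\beta_t$ by (2.1). For every adaptive sampling rule, with probability at least $1-\delta$,*
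$$|f(x)-\mu_{t-1}(x)|\le\beta_t^{1/2}(x)\sigma_{t-1}(x)\qquad\text{for all }x\in[0,1]^d\text{ and }t\ge1,$$
*and*
$$\sum_{t\le T}\beta_t^{1/2}(x_t)\sigma_{t-1}(x_t)\le c\,\Phi_T\qquad\text{for all }T\ge T_* .$$

*Proof.* We work on the events of (3.1) and Lemma 3.7. The first claim follows from $L_t\le f\le U_t$ and (2.1). The same facts give
$$\beta_t^{1/2}\sigma_{t-1}\le W_t+|f-\mu_{t-1}| .$$
By (3.1), Lemma 3.7 and the Cauchy–Schwarz inequality, the sum is at most $c\,\Phi_T+c\sqrt{T(\gamma_T+\Lambda)}$. By Lemma 2.1(c) and $T\ge\Lambda$, this is at most $c\,\Phi_T$. ∎

## 4. Optimal cumulative regret bounds for GP-UCB

**Theorem 4.1.** *Under Assumptions 2.2 and 2.3, and for any adaptively chosen feasible sets, Algorithm 1 satisfies the following with probability at least $1-\delta$. For all $T\ge\max\{16,\log(e/\delta)\}$,*
$$R_T\le c\,T^{\frac{\nu+d}{2\nu+d}}\log^{\frac{\nu}{2\nu+d}}(e/\delta)$$
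*for a Matérn kernel of any smoothness $\nu>0$, and*
$$R_T\le c\sqrt{\frac{T\log^{d+1}T}{(\log\log T)^d}\Big(\log\log T+\log\frac e\delta\Big)}$$
*for the SE kernel.*

*Proof.* We use the argument of [1] on the event of Theorem 3.8. For every $x\in C_t$,
$$f(x)\le\mu_{t-1}(x)+\beta_t^{1/2}(x)\sigma_{t-1}(x)\le\mu_{t-1}(x_t)+\beta_t^{1/2}(x_t)\sigma_{t-1}(x_t)+t^{-2}.$$
Hence $r_t\le2\beta_t^{1/2}(x_t)\sigma_{t-1}(x_t)+t^{-2}$. Summing over $t$ gives $R_T\le c\,\Phi_T$. ∎

**Remark 4.2.** Take Gaussian noise, $C_t=[0,1]^d$ and $\delta<1/3$, with $\log(1/\delta)$ at most a small multiple of $T^{\nu/(2\nu+d)}$. By [5, Theorem 2], for every algorithm there is an $f$ in the Matérn ball with $R_T\ge c\,T^{\frac{\nu+d}{2\nu+d}}\log^{\frac\nu{2\nu+d}}(1/\delta)$ with probability at least $\delta$. So the Matérn bound is optimal in both $T$ and $\delta$, already for a fixed set and a known horizon. Changing feasible sets and uniformity in time cost only a constant factor.

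For the SE kernel and fixed $\delta$, Theorem 4.1 replaces the factor $\beta_T\asymp\log T$ in the bound $\sqrt{T\beta_T\gamma_T}$ of [11] by $\log\log T$.

### 4.1. A matching lower bound for the SE kernel

We now show that the factor $\log\log T$ is necessary. The device of revealing an unknown slope one digit at a time is taken from [28].

**Theorem 4.3.** *Let $k$ be the SE kernel, let the noise be i.i.d. $\mathcal N(0,\sigma_\epsilon^2)$, and let $T$ be large. For every algorithm, there are $f\in\mathcal B$ and a randomized adaptive choice of finite sets $C_t$ such that*
$$\mathbb P\Big\{R_T\ge c\sqrt{TG_T\log\log T}\Big\}\ge\frac12 .$$

*Proof.* By rescaling $f$ and $B$, we may assume that $\sigma_\epsilon=1$.

*Step 1: independent slopes.* Let $m=\lfloor c'\log T/\log\log T\rfloor$, $Z=\{0,\frac1m,\dots,\frac{m-1}m\}^d$ and $K=m^d$. For $z\in Z$, let $p_z$ be the tensor product Lagrange polynomial that equals $1$ at $z$ and $0$ on the rest of $Z$. Its degree is at most $dm$, and $|p_z|_1\le(2m)^{dm}$. With $\mathbf e$ the first coordinate vector, put
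$$g_z(x)=\langle x-z,\mathbf e\rangle\,p_z(x)^2\,k(x,0)/k(z,0).$$
At $z'\in Z$ we have $g_z(z')=0$ and $\partial_1g_z(z')=1\{z=z'\}$. The function $x^\alpha k(x,0)$ has RKHS norm $l^{|\alpha|}\sqrt{\alpha!}$, and $\sup|\partial_1^2g|\le c\|g\|_k$. For small $c'$, it follows that
$$\sum_z\big(\|g_z\|_k+\sup|\partial_1^2g_z|\big)\le e^{cm\log m}\le T^{1/100}.$$

For $\theta\in[1,2]^Z$ and large $T$, the function $f=T^{-1/50}\sum_z\theta_zg_z$ lies in $\mathcal B$. For $0\le s\le T^{-9/20}$, the point $x(z,s)=z+T^{1/50}s\,\mathbf e$ lies in $[0,1]^d$. Taylor's theorem gives
$$|f(x(z,s))-\theta_zs|\le T^{-4/5}.$$

Only such points will be offered. Replacing their means by $\theta_zs$ changes the regret by at most $2T^{1/5}$. The Kullback–Leibler divergence between the two laws of the interaction is at most $T^{-3/5}$, so probabilities change by $o(1)$. We make this replacement.

*Step 2: the feasible sets.* We use $P=\lfloor(\log_4T)/50\rfloor$ phases of $n=\lfloor T/P\rfloor$ rounds each, and define $\Delta>0$ by $n\Delta^2=K\log K/2400$. Draw independent fair bits $b_{z,i}$, and put
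$$\theta_z=\prod_{i=1}^P(1+b_{z,i}4^{-i}),\qquad s_{z,i}=\frac{4^i\Delta}{\prod_{j<i}(1+b_{z,j}4^{-j})}\le T^{-9/20}.$$

In phase $i$, *arm* $z$ is the point $x(z,s_{z,i})$. It is *good* if $b_{z,i}=1$ and *bad* otherwise. A good arm has mean at least $(4^i+1)\Delta$. A bad arm has mean at most $(4^i+\frac12)\Delta$.

All $K$ arms are available at the start of a phase. Whenever a good arm is sampled, it is withdrawn for the rest of the phase with probability $\Delta^2$. The set $C_t$ consists of the available arms. If there are none, or if all phases have ended, we put $C_t=\{0\}$.

*Step 3: a good arm usually remains.* Fix a round in phase $i$. Condition on the bits of earlier phases and on the history so far, including the withdrawals. The likelihood factorizes over $z$, so the remaining bits of different arms are conditionally independent.

The values of $\theta_z$ compatible with the earlier bits lie in an interval of length at most $2\cdot4^{-i}$. Summing over the past samples of the form $x(z,s_t)$, define
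$$S_z=2\cdot4^{-i}\sum s_t\epsilon_t,\qquad V_z=4\cdot16^{-i}\sum s_t^2 .$$
Then $\mathbb ES_z^2=\mathbb EV_z$ and $\sum_zV_z\le5n\Delta^2$. The Gaussian log-likelihood of any compatible value differs from that of the true value by at most $|S_z|+V_z/2$.

Let $n_z$ be the number of samples of arm $z$ so far in this phase. A good arm survives these with probability $(1-\Delta^2)^{n_z}\ge e^{-2\Delta^2n_z}$. So the conditional odds that an available arm is good are at least $e^{-X_z}$, where
$$X_z=2|S_z|+V_z+2\Delta^2n_z .$$
Since $2|S_z|\le1+S_z^2$, for large $T$ we have
$$\mathbb E\sum_zX_z\le K+12n\Delta^2\le\frac{K\log K}{100}.$$

By Markov's inequality, with probability at least $0.9$, at most $K/5$ arms have $X_z>\frac12\log K$. With probability $1-o(1)$, at least $2K/5$ arms are bad and hence available. Thus, with probability at least $0.9-o(1)$, at least $K/5$ available arms are each good with conditional probability at least $K^{-1/2}/2$. This last event is determined by the conditioning. On it, the conditional probability that no good arm is available is at most $e^{-\sqrt K/10}$. Hence a good arm is available with probability at least $0.9-o(1)$, uniformly over the rounds.

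*Step 4: the regret.* The expected number of samples of good arms in a phase is at most $K/\Delta^2=o(n)$. Let $Y\le nP$ count the rounds in which a bad arm is sampled while a good one is available. For large $T$, we have $\mathbb EY\ge0.8nP$, and so $\mathbb P\{Y\ge nP/2\}\ge0.6$. On this event the regret is at least
$$nP\Delta/4\ge c\sqrt{TPK\log K}\ge c\sqrt{TG_T\log\log T}.$$
Undoing the replacement of Step 1 and fixing a suitable value of the bits completes the proof. ∎

Any smaller bound on the sum in Theorem 3.8 would give a smaller regret. Remark 4.2 and Theorem 4.3 therefore show that this sum also has optimal order in $T$.

### 4.2. The SE kernel on a fixed set

The lower bound relies on changing sets. On a fixed set, a more optimistic use of the same band saves a factor $\sqrt{\log T}$.

**Proposition 4.4.** *Let $k$ be the SE kernel and $C_t=C$. Use the band of Section 3.3, and let $x_t$ maximize $U_t+W_t$ over $C$ to within $\eta_t$. With probability at least $1-\delta$, we have $R_T\le c\,\Phi_T/\sqrt{\log T}$ for all $T\ge T_*$.*

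*Proof.* When the band is valid, every $x\in C$ satisfies
$$f(x)+W_t(x)\le f(x_t)+2W_t(x_t)+\eta_t .$$
In particular, $r_t\le2W_t(x_t)+\eta_t$.

Let $x_s$ and $x_t$ be accepted by node $j$, in either order. Then $r_s\le5\eta_j$ and $W_t(x_s)\le r_s+5\eta_j\le10\eta_j$. In round $t$, the width of $x_s$ at node $j$ is at most $\max\{W_t(x_s),\eta_j\}\le10\eta_j$.

So the functions $u$ in the proof of Lemma 3.2(b) are bounded by $10\eta_j$ at all anchors, including later ones. The second claim of Lemma 3.1 then bounds the number of groups by $c(j/\log(j+1))^d$. The proof of Lemma 3.3 now applies with $G_T/\log T$ in place of $G_T$. ∎

## 5. Conclusions

With a local exploration parameter, GP-UCB attains the minimax order of regret for all Matérn kernels, and for the SE kernel when the feasible set may change. The underlying prediction error bound holds for every adaptive sampling rule.

The guarantee comes from the auxiliary band in (2.1), and we make no claim that this band is cheap to compute. Our results do not decide whether the scalar parameter of [11] attains the rates claimed there. They also do not cover Thompson sampling or other kernels.

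## Appendix A. Proofs of auxiliary results

These results are not new. Lemma 2.1(b) is an inequality of the type studied in [29], and Lemma 2.1(c) is due to [18].

*Proof of Lemma 2.1.* (a) Let $\xi\sim\mathcal N(0,l^{-2}I)$, which is the spectral distribution of $k$. The reproducing property gives, at every $x$,
$$|\partial^\alpha g(x)|^2\le\mathbb E\,\xi^{2\alpha}\le(2/l^2)^{|\alpha|}\alpha! .$$
Since $\alpha!\ge|\alpha|!\,d^{-|\alpha|}$, we get $\sum_{|\alpha|=n}|\partial^\alpha g(x)|/\alpha!\le c^n/\sqrt{n!}$. Summing over $n$ bounds $|p|_1$, and Taylor's theorem bounds the error.

(b) Write $g=\sum_{n\ge0}g_n$, where $g_0$ contains the frequencies $\|\xi\|\le1$ and $g_n$ contains those with $2^{n-1}<\|\xi\|\le2^n$. The series converges uniformly. The numbers $b_n=2^{n(\nu+d/2)}\|g_n\|_{L^2}$ satisfy $\sum_nb_n^2\le c$. For $Q\in\mathcal D_i$, the Bramble–Hilbert lemma and the Sobolev inequality give, after scaling,
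$$E_Q(g_n)^2\le c\,2^{id}4^{-i(r+1)}\int_Q|\nabla^{r+1}g_n|^2,\qquad \sup_Qg_n^2\le c\,2^{id}\int_Q\big(g_n^2+4^{-i(r+1)}|\nabla^{r+1}g_n|^2\big).$$

Consider the seminorm $N_i(g)=2^{i\nu}\big(\sum_{Q\in\mathcal D_i}E_Q(g)^2\big)^{1/2}$. For $n\le i$, the first inequality gives $N_i(g_n)\le c2^{-(i-n)(r+1-\nu-d/2)}b_n$. For $n>i$, the second inequality, applied on $\mathcal D_n$, gives $N_i(g_n)\le c2^{-(n-i)\nu}b_n$. Both factors decay geometrically in $|i-n|$. Young's convolution inequality yields $\sum_iN_i(g)^2\le c$.

(c) Suppose that every $k(x,\cdot)$ with $x\in[0,1]^d$ is within $\eta$ of a fixed $n$-dimensional subspace of $\mathcal H_k$. Then the decreasingly ordered eigenvalues of $K_T$ satisfy $\sum_{j>n}\lambda_j\le T\eta^2$.

For the SE kernel, (a) gives such a subspace with $n\le c(\log T/\log\log T)^d$ and $\eta=T^{-1/2}$. Hence $\gamma_T\le cn\log T\le cG_T$.

For Matérn kernels, interpolate by $\mathcal P_r$ on a scaled copy of a fixed unisolvent set in each cube of $\mathcal D_i$. By (b), this gives $n\le c2^{id}$ and $\eta=c2^{-i\nu}$ for every $i$. Hence $\lambda_j\le cTj^{-1-2\nu/d}$, and $\sum_j\log(1+\lambda_j/\sigma^2)\le cT^{d/(2\nu+d)}$. ∎

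*Proof of Lemma 3.7.* Put $e_t=f(x_t)-\mu_{t-1}(x_t)$ and $q_t=(1+\sigma^{-2}\sigma_{t-1}^2(x_t))^{-1}$. The identity of [30] states that
$$\sum_{t\le T}q_t(y_t-\mu_{t-1}(x_t))^2=\min_{g\in\mathcal H_k}\Big\{\sum_{t\le T}(y_t-g(x_t))^2+\sigma^2\|g\|_k^2\Big\}.$$
Both sides equal $\sigma^2y_{1:T}^\top(K_T+\sigma^2I)^{-1}y_{1:T}$. Taking $g=f$ gives
$$\sum_{t\le T} q_te_t^2\le\sigma^2B^2-2\sum_{t\le T} q_te_t\epsilon_t+\sum_{t\le T}(1-q_t)\epsilon_t^2 .$$

Apply (2.2) with $\theta=1/(4\sigma_\epsilon^2)$. With probability at least $1-\delta/4$, for all $T$, the middle term is at most $\frac12\sum q_te_t^2+4\sigma_\epsilon^2\log(4/\delta)$.

For $s\in[0,1]$, Assumption 2.3 gives the conditional bound $\mathbb E\exp(s\epsilon_t^2/(4\sigma_\epsilon^2))\le(1-s/2)^{-1/2}\le e^{s/2}$. By Ville's inequality, with probability at least $1-\delta/4$, for all $T$, the last term is at most $2\sigma_\epsilon^2\sum(1-q_t)+4\sigma_\epsilon^2\log(4/\delta)$.

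Finally, $\sum(1-q_t)\le\sum\log(1/q_t)\le2\gamma_T$ and $q_t\ge(1+\sigma^{-2})^{-1}$. Rearranging proves the lemma. ∎
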